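# Conditioning of maximum entropy completions of band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum entropy completion of a partially specified matrix is the analytic center of a linear matrix inequality, and is therefore regarded as a robust choice among the positive definite completions. We determine how robust it is for band matrices. Suppose the entries within distance $b$ of the diagonal are given, and that some completion has its eigenvalues in $[1,\kappa]$, where $\kappa>1$. We show that the eigenvalues of the maximum entropy completion lie between $b^{-\eta}$ and $b^{\eta}$, up to factors depending only on $\kappa$, where
$$\eta=\frac{2}{\pi}\arcsin\frac{\kappa-1}{\kappa+1}.$$
The exponent is best possible at both ends of the spectrum. For fixed $\kappa$, the worst condition number over all data and all matrix sizes is therefore $b^{2\eta+o(1)}$.

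The same exponent determines how close the maximum entropy contractive completion of a triangular matrix can come to norm one. For general chordal patterns, the smallest eigenvalue of an $n\times n$ completion can be of order $1/n$ for every $\kappa>1$.

## 1 Introduction

Let $A=A^T\in\mathbf R^{n\times n}$ be positive definite, and let $E$ be a symmetric set of index pairs that contains the diagonal. The subject of this paper is the problem

$$\begin{array}{ll}\text{minimize} & \log\det C^{-1}\\ \text{subject to} & C=C^T>0\\ & C_{ij}=A_{ij},\quad (i,j)\in E.\end{array}\tag{1}$$

Its solution $\widehat A$ is the *maximum entropy completion* of the entries in $E$. It is the only positive definite completion whose inverse vanishes outside $E$ (Grone, Johnson, Sá and Wolkowicz [GJSW84]). Inequalities between symmetric matrices refer to the positive semidefinite order, $\|\cdot\|$ is the spectral norm, and $\lambda_j$ is the $j$th largest eigenvalue.

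Vandenberghe, Boyd and Wu [VBW96, §1, §2.4] treat (1) as an analytic centering problem, and recommend the analytic center as a robust solution of a linear matrix inequality. This suggests a quantitative question. *If the data have a well-conditioned completion, how ill-conditioned can $\widehat A$ be?* We normalize the assumption as

$$I\le A\le\kappa I,\qquad \kappa>1.\tag{2}$$

For an arbitrary pattern, the optimality condition gives $\mathbf{Tr}\,\widehat A^{-1}A=n$, and hence $\widehat A\ge I/n$. We will see in §2.1 that this order cannot be improved.

We answer the question for the classical case of the *band pattern* $|i-j|\le b$, where $b\ge 1$. Our upper bounds hold more generally for *staircase patterns* of width at most $b$. In such a pattern, a pair $i\le j$ belongs to $E$ exactly when $j\le r(i)$, where $r$ is nondecreasing and $i\le r(i)\le\min\{i+b,n\}$. Throughout the paper,

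$$k=\frac{\kappa-1}{\kappa+1},\qquad \eta=\frac2\pi\arcsin k .\tag{3}$$

**Theorem 1** *Suppose $A$ satisfies (2) and $E$ is a staircase pattern of width at most $b$. Then*

$$\frac{1}{4(e^2b)^{\eta}}\,I\;\le\;\widehat A\;\le\;4\kappa^2(e^2b)^{\eta}\,I.\tag{4}$$

*Moreover, for every $t\ge1$, at most $2e^2n\,t^{-1/\eta}$ eigenvalues of $\widehat A$ lie outside the interval $[1/(4\kappa t),\,4\kappa^2t]$.*

**Theorem 2** *Fix $\kappa>1$, and let $E$ be the band pattern of width $b$.*

*(a) For every $b$ there is a matrix $A$ of size $2b$ that satisfies (2) and has $\lambda_{\min}(\widehat A)\le 8\kappa^2b^{-\eta}$.*

*(b) For every $\delta\in(0,\eta)$ there is a constant $c=c(\kappa,\delta)>0$ with the following property. For every $b$ there is a matrix $A$, of some size $n$, that satisfies (2) and has*
$$\lambda_{\max}(\widehat A)\ge c\,b^{\eta-\delta},\qquad \lambda_{\min}(\widehat A)\le \frac1{c\,b^{\eta-\delta}}.$$

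Thus the worst condition number of $\widehat A$ is $b^{2\eta+o(1)}$. It is unbounded however close $\kappa$ is to one. Some values of the exponent are listed below.

| $\kappa$ | $1.1$ | $2$ | $3$ | $3+2\sqrt2$ | $10$ | $100$ |
|---|---|---|---|---|---|---|
| $\eta$ | $0.030$ | $0.216$ | $1/3$ | $1/2$ | $0.610$ | $0.873$ |

**Earlier work**

Band completions were introduced by Dym and Gohberg [DG81]. Their algebraic theory, and that of contractive completions, is described by Woerdeman [Woe89] and by Bakonyi and Woerdeman [BW11]. In the infinite-dimensional Nehari problem, the maximum entropy solution need not be a strict contraction even when some solution is (Bakonyi [Bak95]). We know of no earlier sharp bounds for finite band or triangular completions.

The closest quantitative results concern scalar Toeplitz data generated by a weight $w$. In that case $\widehat A$ has symbol $|\varphi_b|^{-2}$, where $\varphi_b$ is the orthonormal polynomial of degree $b$, and bounding $\varphi_b$ is Steklov's problem (Aptekarev, Denisov and Tulyakov [ADT16]). For $1\le w\le\kappa$, Denisov [Den18] proves polynomial growth, and presents an upper bound due to Nazarov. For large $\kappa$, these bounds place the growth exponent of $\|\varphi_b\|_\infty^2$ between $1-C\kappa^{-1/4}$ and $1-c\kappa^{-1}$. Scalar Toeplitz data form a much smaller class than ours, and we make no claim about the best exponent for them.

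Our upper bound depends on the tracial joint spectral measure of Heinävaara [Hei25]. Long [Lon26] has recently applied this measure to nilpotent matrices, in work on sharp noncommutative Hilbert transform inequalities. Our contribution to the upper bound is to find, in the optimality conditions of (1), a matrix with all eigenvalues equal to one and numerical range in a sector, and to estimate such matrices.

In §2 we give a chordal example and two applications. In §3 we treat contractive completions, and in §4 we deduce Theorem 1. Theorem 2 is proved in §5. The appendices contain the proofs of two lemmas.

## 2 Examples and applications

### 2.1 Chordal patterns

Band patterns are chordal, and most of their completion theory extends to all chordal patterns. Theorem 1 does not.

Let $n=2d$, with $d$ a power of two, and let $U$ be the Sylvester–Hadamard matrix of order $d$, divided by $\sqrt d$. Then $U$ is orthogonal, and each column has at least $d/2$ positive entries. The matrix

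$$A=\frac1{1-k}\begin{bmatrix}I&kU\\kU^T&I\end{bmatrix}$$

satisfies (2). We specify the whole first diagonal block, the diagonal of the second, and the positions of the positive entries of $U$. This pattern is a split graph, and hence chordal.

Let $u_j$ be the $j$th column of $U$ with its negative entries replaced by zeros. Take $x\sim N(0,I)$ and $y_j=ku_j^Tx+w_j$, where the $w_j$ are independent Gaussian noises of variance $1-k^2\|u_j\|^2$. The covariance of $(x,y)$ agrees with $(1-k)A$ on the pattern. Its inverse is the matrix of the quadratic form

$$\|x\|^2+\sum_j\frac{(y_j-ku_j^Tx)^2}{1-k^2\|u_j\|^2},$$

which vanishes off the pattern. The covariance is therefore $(1-k)\widehat A$. At $x=\mathbf 1/\sqrt d$, $y=0$, the form is at least $k^2d/4$, so

$$\lambda_{\min}(\widehat A)\le\frac{8}{(1-k)k^2\,n}.$$

### 2.2 Banded approximate inverses

When all of $A$ is known, $\widehat A^{-1}$ is the banded factorized approximate inverse of Kolotilina and Yeremin [KY93]. In statistics, $\widehat A$ is Vecchia's approximation [Vec88], with each variable regressed on its $b$ predecessors.

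The ratio of the extreme eigenvalues of $\widehat A^{-1}A$ is within a factor $\kappa$ of the condition number of $\widehat A$. Its worst-case value is therefore $b^{2\eta+o(1)}$. A wide band can give a preconditioner that is arbitrarily worse than none, although widening the band never increases the Kullback–Leibler divergence.

### 2.3 Averages over the spectrum

Integrating the eigenvalue count in Theorem 1 shows that

$$\frac1n\mathbf{Tr}\,(\widehat A^{\,s}+\widehat A^{-s})\le C(\kappa,s),\qquad 0<s<1/\eta,$$

for all staircase patterns, independently of $n$ and $b$. By Theorem 2(a), no such bound holds for $s>1/\eta$.

## 3 Contractive completions

For $X\in\mathbf R^{p\times q}$ we write

$$G(X)=\begin{bmatrix}I&X\\X^T&I\end{bmatrix}.$$

The smallest eigenvalue of $G(X)$ is $1-\|X\|$. When $\|X\|<1$ we put

$$P=(I-XX^T)^{-1},\qquad Y=PX.\tag{5}$$

The upper right block of $G(X)^{-1}$ is $-Y$, and the gradient of $\log\det G(X)$ is $-2Y$. In this section $k$ is any number in $(0,1)$, and $\eta=(2/\pi)\arcsin k$.

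**A sector inequality**

We need the following lemma, which is proved in Appendix A.

**Lemma 1** *Let $N=H+iS\in\mathbf C^{p\times p}$, where $H>0$ and $S$ are Hermitian. Suppose that every eigenvalue of $N$ equals one, and that $\pm S\le(\tan\alpha)H$ for some $\alpha\in(0,\pi/2)$. Then*
$$\lambda_j(H)\le(e^2p/j)^{2\alpha/\pi},\qquad j=1,\ldots,p.$$

The next lemma connects it with completions.

**Lemma 2** *Let $X,M\in\mathbf R^{p\times q}$, with $\|X\|<1$ and $\|M\|\le k$. If $(X-M)Y^T$ is nilpotent, then*

$$1-\lambda_j(XX^T)\ge(1-k)\left(\frac{j}{e^2p}\right)^{\eta},\qquad j=1,\ldots,p,\tag{6}$$

*and*

$$G(M)\le2(e^2p)^\eta\,G(X).\tag{7}$$

**Proof.** Define
$$N=P^{1/2}(I-MX^T)P^{1/2},$$
and let $H$ be its symmetric part. The matrix $N$ is similar to
$$(I-MX^T)P=I+(X-M)Y^T,$$
so all its eigenvalues equal one.

For a complex unit vector $v$, the number $v^*(I-MX^T)v$ lies in the disk with center $1$ and radius $k$. This disk is contained in the sector $|\arg\zeta|\le\arcsin k$ and in the half-plane $\mathrm{Re}\,\zeta\ge1-k$. Hence $H\ge(1-k)P$, and Lemma 1 applies with $\alpha=\arcsin k$. It gives $(1-k)\lambda_j(P)\le(e^2p/j)^\eta$, which is (6).

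To prove (7), split a vector as
$$(x,y)=(x,-X^Tx)+(0,\,y+X^Tx).$$
The quadratic form of $G(X)$ at $(x,y)$ equals $x^TP^{-1}x+\|y+X^Tx\|^2$. The quadratic form of $G(M)$ equals $\|y+X^Tx\|^2$ at the second summand. At the first summand it equals

$$2x^T(I-MX^T)x-x^TP^{-1}x\le(2\lambda_1(H)-1)\,x^TP^{-1}x.$$

The triangle inequality for the norm defined by $G(M)$, followed by the Cauchy–Schwarz inequality, gives $G(M)\le2\lambda_1(H)G(X)$. ∎

**Nested constraints**

Let $V_1,\ldots,V_p$ be subspaces of $\mathbf R^q$ that are totally ordered by inclusion, and consider

$$\begin{array}{ll}\text{maximize}&\log\det G(X)\\\text{subject to}&G(X)>0\\&\text{row } i \text{ of } X-M \text{ lies in } V_i,\quad i=1,\ldots,p.\end{array}\tag{8}$$

The main example is the *triangular contractive completion* problem, in which the constraints are $X_{ij}=M_{ij}$ for $i\ge j$.

**Theorem 3** *If $\|M\|\le k$, then the solution $X$ of (8) satisfies*
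$$1-\|X\|^2\ge(1-k)(e^2p)^{-\eta}.$$
*Conversely, for every $m\ge1$ there is an $m\times m$ triangular contractive completion problem with $\|M\|\le k$ whose solution satisfies*

$$1-\|X\|\le\frac{8}{1-k^2}\,m^{-\eta}.\tag{9}$$

**Proof.** At the optimum, row $l$ of $Y$ is orthogonal to $V_l$. The $(i,l)$ entry of $(X-M)Y^T$ therefore vanishes whenever $V_i\subseteq V_l$. After a simultaneous permutation of rows and columns this matrix is strictly triangular, so Lemma 2 applies. The example is constructed in §5.1. ∎

**Example: risk-averse causal estimation**

Let $y=Cx+w$, with $x\in\mathbf R^p$ and $w\sim N(0,I)$. The optimal risk-averse unbiased estimator with parameter $\gamma$ maximizes $\log\det G(M/\gamma)$ subject to $MC=I$ and $\|M\|<\gamma$ [VBW96, §2.5].

Suppose that the $i$th estimate may use only the first $q_i$ measurements. The problem then has the form (8), with
$$V_i=\{v\mid v^TC=0,\ v_j=0\text{ for }j>q_i\}.$$
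Assume that an unbiased causal estimator exists, and let $\gamma_0$ be the least norm of such an estimator. For $\gamma>\gamma_0$ and $k=\gamma_0/\gamma$, Theorem 3 bounds the worst-case gain of the optimal estimator $M_\gamma$:
$$\|M_\gamma\|^2\le\gamma^2\left(1-(1-k)(e^2p)^{-\eta}\right).$$

## 4 Upper bounds for staircase patterns

We now prove Theorem 1. The case $n=1$ is trivial, so we assume $n\ge2$. We write $h=(e^2b)^\eta$ and $K=\widehat A^{-1}$.

For a matrix $T$ with $\|T\|<1$, define

$$\begin{aligned}R(T)&=(I-T)^{-1}+(I-T^*)^{-1}-I\\&=(I-T)^{-1}(I-TT^*)(I-T^*)^{-1}.\end{aligned}\tag{10}$$

The second expression gives the lower bound, and the first the upper bound, in

$$\frac{1-\|T\|^2}{4}\,I\le R(T)\le\frac4{1-\|T\|^2}\,I.\tag{11}$$

**Reduction to pairs of blocks**

We partition the indices into consecutive intervals $\mathcal I_1,\ldots,\mathcal I_g$. Take $\mathcal I_1=\{1\}$. If $\mathcal I_s$ ends at $a<n$, let $\mathcal I_{s+1}$ run from $a+1$ to $\max\{a+1,r(a)\}$. Each interval has at most $b$ elements. Since $r$ is nondecreasing, all entries within one interval are specified, and no entries between nonadjacent intervals are specified.

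Thus $A$ and $\widehat A$ have the same diagonal blocks $D_1,\ldots,D_g$, and $K$ is block tridiagonal. We denote by $A_{[s]}$ and $\widehat A_{[s]}$ the principal submatrices on $\mathcal I_s\cup\mathcal I_{s+1}$, and put

$$M_s=D_s^{-1/2}A_{s,s+1}D_{s+1}^{-1/2},\qquad X_s=D_s^{-1/2}\widehat A_{s,s+1}D_{s+1}^{-1/2}.$$

Since $\widehat A_{[s]}>0$, we have $\|X_s\|<1$.

The blocks of a Gaussian vector with covariance $\widehat A$ form a Markov chain. This yields two standard formulas (see, *e.g.*, Lauritzen [Lau96]). Factoring the density gives

$$K=\sum_{s=1}^{g-1}\widehat A_{[s]}^{-1}-\sum_{s=2}^{g-1}D_s^{-1},\tag{12}$$

where each term is padded with zeros. Iterating conditional expectations shows that the normalized covariance between blocks $s<s'$ is $X_s\cdots X_{s'-1}$. In other words,

$$\widehat A=D^{1/2}R(T)D^{1/2},\tag{13}$$

where $D=\mathbf{diag}(D_1,\ldots,D_g)$, and $T$ has the blocks $X_s$ on its first block superdiagonal and zeros elsewhere.

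**Each pair satisfies the hypotheses of Lemma 2**

Changing the sign of the off-diagonal blocks of $A_{[s]}$ does not change its eigenvalues. By (2), $A_{[s]}$ is therefore at most $\kappa$ times the matrix so obtained. After normalization this reads $G(M_s)\le\kappa G(-M_s)$, which gives $\|M_s\|\le k$. (This is Wielandt's inequality.)

Define $Y_s$ from $X_s$ as in (5). By (12), the upper right block of $\widehat A_{[s]}^{-1}$ is $K_{s,s+1}$. Hence $Y_s=-D_s^{1/2}K_{s,s+1}D_{s+1}^{1/2}$, and $(X_s-M_s)Y_s^T$ is similar to

$$(A-\widehat A)_{s,s+1}\,K_{s,s+1}^T .$$

The $(i,l)$ entry of this matrix is a sum of terms $(A-\widehat A)_{ij}K_{lj}$. Such a term vanishes unless $r(i)<j\le r(l)$, which forces $i<l$. The matrix is therefore nilpotent, and Lemma 2 applies with $p=|\mathcal I_s|\le b$.

**The extreme eigenvalues**

By (7), we have $I\le A_{[s]}\le2h\widehat A_{[s]}$. Each index belongs to at most two pairs of blocks, so (12) gives $K\le4hI$. This is the lower bound in (4).

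By (6), we have $1-\|T\|^2\ge(1-k)/h$. Since $1-k=2/(\kappa+1)\ge1/\kappa$, inequality (11) gives $R(T)\le4\kappa hI$. The upper bound in (4) follows from (13) and $D\le\kappa I$.

**The remaining eigenvalues**

By (6), at most $e^2|\mathcal I_s|\,t^{-1/\eta}$ singular values $\sigma$ of $X_s$ satisfy $1-\sigma^2<(1-k)/t$. Replacing them by zero changes $T$ into a matrix $T_0$ with

$$1-\|T_0\|^2\ge\frac1{\kappa t},\qquad \mathbf{rank}(T-T_0)\le\rho=e^2n\,t^{-1/\eta}.$$

The quadratic forms of $R(T)$ and $R(T_0)$ agree on the nullspace of $(I-T)^{-1}-(I-T_0)^{-1}$, which has codimension at most $\rho$. By (11) and the minimax principle, $R(T)$ has at most $\rho$ eigenvalues above $4\kappa t$, and at most $\rho$ below $1/(4\kappa t)$. The congruence (13) multiplies each ordered eigenvalue by a factor in $[1,\kappa]$. This completes the proof of Theorem 1. ∎

## 5 Worst-case examples

### 5.1 A small eigenvalue

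We prove (9) and Theorem 2(a). We use the following inequality for the Hilbert matrix, which is proved in Appendix B.

**Lemma 3** *Let $\Gamma_u$ be the $u\times u$ matrix with entries $k/(\pi(i+j+1/2))$, $0\le i,j<u$. The entries in the first column of $(I-\Gamma_u)^{-1}$ have sum at least $u^{\eta/2}$.*

Let $M$ be the $m\times m$ matrix

$$M_{ij}=-\frac{k}{\pi(i-j+1/2)}.\tag{14}$$

The numbers $1/(\pi(l+1/2))$, $l\in\mathbf Z$, are the Fourier coefficients of $ie^{-i\omega/2}$ on $(0,2\pi)$. This function has modulus one, so $\|M\|\le k$.

Let $X$ be the maximum entropy contractive completion of the entries $i\ge j$. Then $G(X)$ is the maximum entropy completion of the band of width $m$ in $G(M)$.

The Cholesky factor of $G(X)^{-1}$ is banded. We can therefore write $G(X)^{-1}=\sum_{s=1}^{2m}\ell_s\ell_s^T$, with $\ell_s$ supported in $\{s,\ldots,s+m\}$. For $s\le m$, let $C_s$ be the principal submatrix of $G(M)$ on these indices, all of whose entries are specified. The product of $G(X)$ and the Cholesky factor is the inverse transpose of that factor, and hence is upper triangular. It follows that, on these indices,

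$$\ell_s=\frac{C_s^{-1}v}{(v^TC_s^{-1}v)^{1/2}},$$

where $v$ is the first unit vector.

The matrix $B_s=I-C_s$ has nonnegative entries, two zero diagonal blocks, and norm at most $k$. Its odd powers have zero diagonal, so $v^TC_s^{-1}v\le1/(1-k^2)$.

Let $u=\min\{s,m+1-s\}$. For $0\le i,j<u$, the entry of $B_s$ that links the indices $s+i$ and $m+s-j$ is $(\Gamma_u)_{ij}$. Comparing the series $\sum_lB_s^l$ and $\sum_l\Gamma_u^l$ term by term, and using Lemma 3, we get $\mathbf 1^TC_s^{-1}v\ge u^{\eta/2}$.

Since $u^\eta\ge m^{\eta-1}u$ and $\sum_{s=1}^m\min\{s,m+1-s\}\ge m^2/4$, we conclude that

$$\frac1{1-\|X\|}\ge\frac{\mathbf 1^TG(X)^{-1}\mathbf 1}{2m}\ge\frac{1-k^2}{2m}\sum_{s=1}^m\min\{s,m+1-s\}^\eta\ge\frac{1-k^2}8\,m^\eta .$$

This is (9). For Theorem 2(a), take $m=b$ and $A=G(M)/(1-k)$, and use
$$(1-k)(1-k^2)=\frac{8\kappa}{(\kappa+1)^3}\ge\frac1{\kappa^2}.\qquad∎$$

### 5.2 A large eigenvalue

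Formula (13) suggests obtaining a large eigenvalue from a long chain of the contractions just constructed, with their leading singular vectors aligned. Linking copies of (14) directly would violate (2). We instead take disjoint copies, and align them through an arbitrarily small perturbation of the data. This is possible because an analytic function can have nearly constant modulus on the unit circle while its argument varies by a fixed amount.

Fix $\delta\in(0,\eta)$, and put $k'=\sin(\pi(\eta-\delta)/2)<k$.

**A polynomial with nearly constant modulus**

There is a complex polynomial $f$, with no zeros in the closed unit disk, such that

$$f(0)=1,\quad f'(0)=0,\quad \arg f(1)=\frac\pi4,\quad \bigl||f(z)|^{-2}-1\bigr|\le k-k'\ \text{ for }|z|=1.\tag{15}$$

To construct it, let
$$\psi(z)=\sum_{l=1}^N\frac{z^l}{l}\Big/\sum_{l=1}^N\frac1l.$$
The sums $\sum_{l\le N}\sin(l\omega)/l$ are uniformly bounded, so $\mathrm{Im}\,\psi\to0$ uniformly on the circle as $N\to\infty$. The function $\exp(i\pi\psi/4)$ equals $1$ at the origin and $e^{i\pi/4}$ at $z=1$, and its modulus on the circle tends to one.

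Fix a large $N$, and take a Taylor polynomial of this function of sufficiently high degree. Add a small multiple of $z$ to restore the value at $z=1$. Replacing $z$ by $z^2$ then gives (15).

We put $L=\deg f+2$. This number depends only on $\kappa$ and $\delta$.

**A block Toeplitz construction**

Let $M,X\in\mathbf R^{m\times m}$ be the matrices of §5.1, with $k'$ in place of $k$. Then $X-M$ is strictly upper triangular, and $Y$ is lower triangular by optimality. Choose an orthogonal $Q$ with $XQ^T=(XX^T)^{1/2}$, and define

$$\mathbf X=\begin{bmatrix}0&X\\0&0\end{bmatrix},\quad\mathbf M=\begin{bmatrix}0&M\\0&0\end{bmatrix},\quad\mathbf P=\begin{bmatrix}P&0\\0&I\end{bmatrix},\quad\mathbf J=\begin{bmatrix}0&Q\\-Q^T&0\end{bmatrix}.$$

We have $\mathbf J^T=-\mathbf J$ and $\mathbf J^2=-I$. Writing $f(z)=\sum_lf_lz^l$, we put

$$F(z)=\sum_l\left((\mathrm{Re}f_l)\,I+(\mathrm{Im}f_l)\,\mathbf J\right)z^l.$$

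On the two eigenspaces of $\mathbf J$, the matrix $F(z)$ acts as multiplication by $f(z)$ and by $\overline{f(\bar z)}$. It is therefore normal, and invertible for $|z|\le1$.

For $|z|=1$, define

$$\begin{aligned}T&=z^L\,\mathbf XF^*F^{-1},\\ \widehat W&=F^{-1}R(T)F^{-*},\\ W&=(F^*F)^{-1}+z^L\mathbf M+z^{-L}\mathbf M^T.\end{aligned}$$

Since $F^*F^{-1}$ is unitary, $TT^*=\mathbf X\mathbf X^T$. In particular $\|T\|=\|X\|<1$. The term $z^L\mathbf M+z^{-L}\mathbf M^T$ has norm $\|M\|\le k'$, so (15) gives

$$(1-k)I\le W\le(1+k)I.\tag{16}$$

All these functions have real Fourier coefficients. We identify a function $\sum_lW_lz^l$ with the doubly infinite matrix whose $(s,s+l)$ block is $W_l$. Consider the band of width $b_0=(2L+1)m$ in this matrix. For $l\ge0$:

- The coefficients with $l<L$ lie inside the band.
- The coefficient with $l=L$ lies inside, except for the strictly upper triangular part of its upper right $m\times m$ block.
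- The coefficients with $l\ge L+2$ lie outside.

*The inverse of $\widehat W$ is banded.* By (10),
$$\widehat W^{-1}=\Phi^*\mathbf P\Phi,\qquad \Phi=(I-T)F=F-z^L\mathbf XF^*.$$
Here $\Phi$ is a polynomial of degree at most $L$, with $\Phi_0=I$ and $\Phi_L=-\mathbf X$. Hence $\widehat W^{-1}$ has no coefficients beyond $L$, and its $L$th coefficient is $-\mathbf P\mathbf X$. The only nonzero block of this coefficient is the lower triangular matrix $-Y$, in the upper right position.

*The matrices $W$ and $\widehat W$ agree on the band.* Using (10) and the normality of $F$, we have
$$\widehat W=(F^*F)^{-1}+U+U^*,\qquad U=z^LF^{-1}(I-T)^{-1}\mathbf XF^{-1}.$$
On the circle, $z^LF^*$ is a polynomial divisible by $z^2$. Thus $T$ extends analytically to the closed disk, where $T=O(z^2)$ and, by the maximum principle, $\|T\|<1$. Also $F^{-1}=I+O(z^2)$. It follows that $U=z^L(\mathbf X+O(z^2))$.

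The coefficients of $\widehat W-W$ with $0\le l\le L+1$ are therefore zero, except for the $L$th. That coefficient is $\mathbf X-\mathbf M$, and its nonzero entries lie outside the band.

**The spectrum**

By (15), $F(1)=|f(1)|\,(I+\mathbf J)/\sqrt2$, which is a multiple of an orthogonal matrix. Hence $F(1)^*F(1)^{-1}=-\mathbf J$, and
$$T(1)=-\mathbf X\mathbf J=\mathbf{diag}\left((XX^T)^{1/2},\,0\right).$$
This is the alignment we wanted. It gives

$$\lambda_{\max}(\widehat W(1))=|f(1)|^{-2}\,\frac{1+\|X\|}{1-\|X\|}\ge\frac{1-k}{1-\|X\|}.\tag{17}$$

The constant coefficient of $\widehat W^{-1}$ is $\sum_l\Phi_l^T\mathbf P\Phi_l\ge\mathbf P$, so

$$\min_{|z|=1}\lambda_{\min}(\widehat W(z))\le1-\|X\|^2.\tag{18}$$

**Proof of Theorem 2(b)**

Let $A$ and $C$ be the principal submatrices of $W/(1-k)$ and $\widehat W/(1-k)$ on the same $n>b_0$ consecutive indices. By (16), $A$ satisfies (2).

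The inverse of $C$ is a Schur complement of a band matrix. The two eliminated sets of indices are not coupled to each other, so the elimination changes only the leading and trailing $b_0\times b_0$ blocks. Thus $C^{-1}$ has bandwidth $b_0$, and $C=\widehat A$.

As $n\to\infty$, the extreme eigenvalues of $C$ converge to the extremes of the spectrum of $\widehat W/(1-k)$. Moreover, (9) gives
$$1-\|X\|\le\frac{8}{1-k'^2}\,m^{-(\eta-\delta)}.$$
Together with (17) and (18), this proves the claim for $b=b_0$.

For general $b\ge2L+1$, take $m=\lfloor b/(2L+1)\rfloor$, so that $b/2\le b_0\le b$. Move index $i$ to position $\lfloor ib/b_0\rfloor$, and fill the unused positions with rows and columns of the identity. This map is strictly increasing, and turns a difference of $b_0$ into a difference of $b$. It therefore preserves the set of specified pairs, and the new completion is a permutation of $\mathbf{diag}(\widehat A,I)$. The finitely many values $b<2L+1$ are covered by taking $A=I$ and decreasing $c$. ∎

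## 6 Conclusion

If band data have a completion with condition number $\kappa$, their maximum entropy completion can have condition number $b^{2\eta+o(1)}$, and no more. We have determined the worst smallest eigenvalue up to a factor that depends only on $\kappa$. For the largest eigenvalue we have determined the exponent, but our lower bound loses a factor $b^{\delta}$, and we do not know whether this loss can be removed.

For general chordal patterns, the worst smallest eigenvalue is of order $1/n$ for every $\kappa>1$. Between the two classes lie the skyline patterns, *i.e.*, the interval graphs. The partition used in §4 is not available for them, and we leave their exponent open.

## A Proof of the sector inequality

The argument is modeled on the classical proof of Kolmogorov's weak-type inequality for analytic functions with positive real part. The passage to matrices uses the following result.

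**Theorem 4** (Heinävaara [Hei25, Theorem 1.4]) *For Hermitian matrices $H$ and $S$ of the same size, there is a positive measure $\mu$ on $\mathbf R^2$ with the following property. Let $\phi$ be a measurable function on $\mathbf R$ such that $\phi(t)/t$ is integrable on bounded intervals, and put*
$$\tilde\phi(\lambda)=\int_0^1\phi(\lambda t)\,\frac{1-t}t\,dt.$$
*Then, for all real $x$ and $y$,*
$$\mathbf{Tr}\,\tilde\phi(xH+yS)=\int\phi(x\zeta_1+y\zeta_2)\,d\mu(\zeta_1,\zeta_2).$$

We use only functions with $\phi(0)=0$, so we may discard any mass at the origin. We write $\zeta=\zeta_1+i\zeta_2$ and $\nu=\pi/(2\alpha)$.

**The support of the measure**

Apply Theorem 4 with $\phi(t)=\max\{-t,0\}$ to the positive semidefinite matrices $(\tan\alpha)H\pm S$. The traces are zero, so $\mu$ is carried by the sector $|\arg\zeta|\le\alpha$. Applying it to $H$, with $\phi(t)=\max\{t-\|H\|,0\}$, shows that $\zeta_1\le\|H\|$ almost everywhere. The support is therefore bounded.

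**Its complex moments**

Let $s>0$. The choice $\phi(t)=|t|^s$ gives

$$\mathbf{Tr}\,(H+yS)^s=s(s+1)\int(\zeta_1+y\zeta_2)^s\,d\mu\tag{19}$$

for real $y$ with $|y|<\cot\alpha$. In particular, $\zeta_1^s$ is integrable.

For complex $y$ in the strip $|\mathrm{Re}\,y|<\cot\alpha$, the Hermitian part of $H+yS$ is positive definite. Its eigenvalues therefore lie in the open right half-plane. So does $\zeta_1+y\zeta_2$, whose modulus is at most $(1+|y|\tan\alpha)\zeta_1$. With principal powers, both sides of (19) are analytic in the strip, so they agree there. At $y=i$ the left-hand side is $\mathbf{Tr}\,N^s=p$, and we obtain

$$\int\zeta^s\,d\mu=\frac p{s(s+1)}=p\int_0^1t^s\,\frac{1-t}t\,dt.\tag{20}$$

**A tail bound**

For large $\beta>0$, expand in powers of $1/\beta$ and use (20) with $s=\nu,2\nu,\ldots$. This gives

$$\int\frac{\zeta^\nu}{\beta+\zeta^\nu}\,d\mu=p\int_0^1\frac{t^\nu}{\beta+t^\nu}\,\frac{1-t}t\,dt.\tag{21}$$

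Since $\mathrm{Re}\,\zeta^\nu\ge0$ on the sector and $|\zeta|^\nu$ is integrable, both sides are analytic for $\mathrm{Re}\,\beta>0$. Hence (21) holds for all $\beta>0$.

The right-hand side of (21) is at most $p/(\beta\nu(\nu+1))$. The real part of the integrand on the left is

$$\frac{\beta\,\mathrm{Re}\,\zeta^\nu+|\zeta|^{2\nu}}{\beta^2+2\beta\,\mathrm{Re}\,\zeta^\nu+|\zeta|^{2\nu}}.$$

This is nonnegative, and it is at least $1/2$ when $|\zeta|^\nu\ge\beta$. Taking $\beta=\tau^\nu$, we find that for every $\tau>0$,

$$\mu\{\zeta_1\ge\tau\}\le\frac{2p}{\nu(\nu+1)\,\tau^\nu}.\tag{22}$$

**Proof of Lemma 1**

Take $\tau=e^{-2/\nu}\lambda_j(H)$, and let $\phi$ be the indicator function of $[\tau,\infty)$. Then $\tilde\phi\ge0$. For $\lambda\ge\lambda_j(H)$,

$$\tilde\phi(\lambda)\ge\int_{e^{-2/\nu}}^1\frac{1-t}t\,dt=\frac2\nu-1+e^{-2/\nu}\ge\frac2{\nu(\nu+1)}.$$

The last step uses $e^{-2/\nu}\ge(\nu-1)/(\nu+1)$, which is equivalent to $\tanh(1/\nu)\le1/\nu$. Theorem 4 now gives

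$$\frac{2j}{\nu(\nu+1)}\le\mathbf{Tr}\,\tilde\phi(H)=\mu\{\zeta_1\ge\tau\}.$$

Comparing with (22), we get $\tau^\nu\le p/j$, *i.e.*, $\lambda_j(H)\le(e^2p/j)^{1/\nu}$. ∎

## B Proof of the Hilbert matrix inequality

Put $\theta=\eta/2$, so that $0<\theta<1/2$ and $k=\sin\pi\theta$. Let

$$x_j=\prod_{l=1}^j\left(1-\frac\theta l\right),\qquad j=0,1,\ldots,$$

be the Taylor coefficients of $(1-t)^{\theta-1}$. They satisfy $x_0=1$ and $0<x_j\le(j+1)^{-\theta}$. They also form one of the classical eigenvectors of a generalized Hilbert matrix (see Hill [Hil60]). Indeed, the beta integral and the reflection formula give

$$\sum_{j=0}^\infty\frac{x_j}{i+j+1-\theta}=\int_0^1t^{i-\theta}(1-t)^{\theta-1}\,dt=\frac\pi k\,x_i.\tag{23}$$

For $j\ge1$ we have $x_j/(j-\theta)=(x_{j-1}-x_j)/\theta$. The terms of (23) with $j\ge u$ therefore have sum at most $x_{u-1}/\theta\le u^{-\theta}/\theta$. Since $1-\theta>1/2$ and $k\le\pi\theta$, it follows that

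$$\sum_{j=0}^{u-1}(\Gamma_u)_{ij}\,x_j\ge x_i-u^{-\theta},\qquad 0\le i<u.$$

Thus the vector $x=(x_0,\ldots,x_{u-1})$ satisfies $(I-\Gamma_u)x\le u^{-\theta}\mathbf 1$, componentwise.

Up to sign and the order of its columns, $\Gamma_u$ is a submatrix of a matrix of the form (14). Hence $\|\Gamma_u\|\le k$, and $(I-\Gamma_u)^{-1}=\sum_l\Gamma_u^l$ is symmetric with nonnegative entries. Multiplying the componentwise inequality by this matrix and reading off the first component, we obtain

$$1=x_0\le u^{-\theta}\left((I-\Gamma_u)^{-1}\mathbf 1\right)_0 .$$

This proves Lemma 3. ∎
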